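\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,mathtools,lmodern}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\pqu}{\overline{p}}
\newcommand{\qqu}{\overline{q}}
\newcommand{\oo}[1]{\mathopen]#1\mathclose[}
\newcommand{\oc}[1]{\mathopen]#1\mathclose]}
\newcommand{\co}[1]{\mathopen[#1\mathclose[}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Average success probabilities: a short proof]
{Optimal confidence intervals for average success probabilities: a short proof}
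\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mattner and Tasto found the Buehler-optimal lower confidence bound for the
average success probability of independent Bernoulli trials, and showed that at
the usual levels it equals the Clopper-Pearson bound unless exactly one success
is observed. We prove their theorem in full from first principles. One sign
computation and two explicit parameter vectors take the place of Hoeffding's
tail comparison and of the binomial tail inequalities used before.
\end{abstract}

\maketitle

\section{Introduction and results}\label{Sec:1}

This note gives a short and self-contained proof of the theorem of Mattner and
Tasto~\cite{MT} on optimal one-sided confidence intervals for an average success
probability (Theorem~\ref{Thm:lower}). Their general construction
(Theorem~\ref{Thm:general}) and their two-sided result (Theorem~\ref{Thm:two})
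are proved as well. All three statements are due to them. Earlier proofs are
described in Remark~\ref{Rem:earlier}, the simplification in
Remark~\ref{Rem:idea}, and the borrowed ideas in Remark~\ref{Rem:credit}.

Fix $n\in\N$ and $\beta\in\oo{0,1}$. For $p\in[0,1]^n$, write $\BC_p$ for the law
of the number of successes in independent trials with success probabilities
$p_1,\dots,p_n$, and put $\pqu\coloneqq\frac1n\sum_{j=1}^np_j$. The binomial law
with parameters $m\in\N_0$ and $a\in[0,1]$ is $\B_{m,a}$. A map $\K$ from
$\{0,\dots,n\}$ to the subsets of $[0,1]$ is a \emph{$\beta$-confidence region
for $\pqu$} if
\[
 \BC_p(\K\ni\pqu)\ \ge\ \beta\qquad\text{for all }p\in[0,1]^n,
\]
and the infimum of the left hand side is its \emph{effective level}. Such
regions can be assembled from binomial ones.

\begin{Thm}[{\cite[Theorem 1.1]{MT}}]\label{Thm:general}
Suppose that, for each $m\in\{0,\dots,n\}$, the map
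$\K'_m\colon\{0,\dots,m\}\to2^{[0,1]}$ satisfies $\B_{m,a}(\K'_m\ni a)\ge\beta$
for all $a\in[0,1]$. Then
\begin{equation}\label{Eq:union}
 \K(x)\ \coloneqq\ \bigcup_{l=0}^{x}\ \bigcup_{m=x-l}^{n-l}
   \left(\tfrac mn\K'_m(x-l)+\tfrac ln\right),
 \qquad x\in\{0,\dots,n\},
\end{equation}
defines a $\beta$-confidence region for $\pqu$, with $\K(x)\supseteq\K'_n(x)$ for
all $x$.
\end{Thm}

A region $\K$ is an \emph{upray} if each $\K(x)$ has the form $[t,1]$ or
$\oc{t,1}$. It is \emph{isotone} if $\K(0)\supseteq\dots\supseteq\K(n)$, and
\emph{strictly isotone} if these inclusions are proper. Inclusions between
regions are understood pointwise. Among the $\beta$-confidence uprays for $\pqu$,
an isotone one is \emph{optimal}, in the sense of Buehler~\cite{Buehler}, if it
is contained in every isotone one. An arbitrary one is \emph{admissible} if it
contains no other.

For $1\le x\le m$, the tail $\B_{m,a}(\{x,\dots,m\})$ is continuous and strictly
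increasing in $a\in[0,1]$, with range $[0,1]$. Let
$g_m(x)=g_{m,\beta}(x)\in\oo{0,1}$ be the point at which it equals $1-\beta$. The
binomial confidence uprays of Clopper and Pearson~\cite{CP} are
\[
 \K_{\CP,m,\beta}(0)\coloneqq[0,1],\qquad
 \K_{\CP,m,\beta}(x)\coloneqq\oc{g_m(x),1}\quad\text{for }1\le x\le m .
\]
Finally, let $\beta_n\coloneqq\B_{n,1/n}(\{0,1\})$. For $n\ge2$ we have
$\beta_n=2(1-\frac1{2n})(1-\frac1n)^{n-1}$, and the logarithmic series gives, as
in Doerr~\cite[Lemma~3(c)]{Doerr},
\[
 \log\beta_n\ =\ \log\frac2{\mathrm e}
   +\sum_{k=2}^\infty\left(\frac1{k+1}-\frac1{2^k}\right)\frac1{k\,n^k}.
\]
Every term of the sum is positive and decreases in $n$, so
\begin{equation}\label{Eq:beta}
 \tfrac{19}{27}\ <\ \tfrac2{\mathrm e}\ <\ \beta_n\ \le\ \beta_2\ =\ \tfrac34
 \qquad\text{for }n\ge2 .
\end{equation}

\begin{Thm}[{\cite[Theorem 1.2]{MT}}]\label{Thm:lower}
For any $n\in\N$ and $\beta\in\oo{0,1}$, formula \eqref{Eq:union} with
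$\K'_m\coloneqq\K_{\CP,m,\beta}$ yields a $\beta$-confidence upray $\K$ for
$\pqu$. It is strictly isotone, optimal and admissible, and its effective level
is $\beta$. Moreover,
\begin{equation}\label{Eq:formula}
 \K(x)\ =\ \begin{cases}
   [0,1] & \text{if }x=0,\\
   \oc{\frac{1-\beta}n,1} & \text{if }x=1,\\
   \oc{g_n(x),1} & \text{if }2\le x\le n\text{ and }\beta\ge\beta_n .
 \end{cases}
\end{equation}
\end{Thm}

\begin{Remark}\label{Rem:earlier}
The hardest part of Theorem~\ref{Thm:lower} is the last line of
\eqref{Eq:formula}. Besides Hoeffding's reduction to shifted binomial laws
\cite[Corollary~2.1]{Hoeffding}, the proof in \cite{MT} uses his comparison of
the tails of $\BC_p$ and $\B_{n,\pqu}$ \cite[Theorem~4]{Hoeffding}. That
comparison becomes applicable once $g_n(x)\le\frac{x-1}n$ is known, a threshold
which already occurs in Agnew~\cite{Agnew}. This inequality is derived in
\cite[Lemmas~2.1 and~2.2]{MT} from an integral estimate for $x$ up to about
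$n/2$, and from Simmons' inequality \cite[Corollary~4.2]{JS} beyond.

Bancal and Sekatski~\cite{BS} obtain the optimal bound by inverting
\cite[Theorem~4]{Hoeffding}. They identify it with $g_n(x)$ for $x\ge2$ and
$\beta\ge\frac34$ by verifying a binomial inequality in six parameter regions.
\end{Remark}

\begin{Remark}\label{Rem:idea}
We work instead with the least average $h(x)$ at which $x$ or more successes can
have probability at least $1-\beta$. Lemma~\ref{Lem:h} shows that $h(x)=g_n(x)$
as soon as $h(x)\le\frac{x-1}n$. Since $h(x)$ is a minimum over all parameter
vectors, any convenient vector may be used to check this condition. We take
\[
 \left(\tfrac1n,\dots,\tfrac1n\right)\ \text{ if }x=2,\qquad
 \left(\tfrac23,\tfrac23,\tfrac23,1,\dots,1,0,\dots,0\right)\ \text{ if }x\ge3,
\]
for which the relevant probabilities are just $1-\beta_n$ and $\frac8{27}$. So
$g_n(x)$ never has to be estimated, and none of the results quoted in
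Remark~\ref{Rem:earlier} is assumed. The same description of the bound gives
strict isotonicity in one line, and optimality and admissibility by a single
argument. The proof also shows that $\beta\ge\frac{19}{27}$ suffices in
\eqref{Eq:formula} when $x\ge3$.
\end{Remark}

\begin{Remark}\label{Rem:credit}
Defining a confidence bound as such a minimum is Buehler's
method~\cite{Buehler}. The variation of two coordinates in
Lemma~\ref{Lem:pair} goes back to Tchebichef~\cite{Tchebichef} and
Hoeffding~\cite{Hoeffding}, and the use of the sign of a second difference to the
latter. Breaking ties by a sum of squares is a standard device; here it makes
that sign strict, so that no equality cases remain. Lemma~\ref{Lem:h} is an
inverted form of part of \cite[Theorem~4]{Hoeffding}, compare \cite{BS}, and is
proved directly below.

Our choice of vectors is closest in spirit to Pinelis~\cite{Pinelis} and
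Wiklund~\cite{Wiklund}. They bound the probability that a binomial variable
exceeds its mean by means of Hoeffding's comparison, or of its consequence in
Anderson and Samuels~\cite{AS}.
\end{Remark}

Theorem~\ref{Thm:lower} has the following consequence for the two-sided
Clopper-Pearson intervals.

\begin{Thm}[{\cite[Theorem 1.12]{MT}}]\label{Thm:two}
Assume that $n=1$ or $\beta\ge2\beta_n-1$, which by \eqref{Eq:beta} covers every
$\beta\ge\frac12$. With $\gamma\coloneqq\frac{1+\beta}2$, the intervals
\[
 \M(x)\ \coloneqq\ \K_{\CP,n,\gamma}(x)\cap\bigl(1-\K_{\CP,n,\gamma}(n-x)\bigr),
 \qquad x\in\{0,\dots,n\},
\]
form a $\beta$-confidence region for $\pqu$.
\end{Thm}

\begin{Remark}
The proof of this result in the arXiv version of \cite{MT} uses
$1-n(1-\gamma^{1/n})\ge\gamma$ and $\prod_jp_j\ge\pqu^{\,n}$, both of which in
general hold only in the opposite direction. The proof below avoids them.
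\end{Remark}

\section{Proofs of the theorems}\label{Sec:2}

We write $\BC_p\phi$ for the expectation of a function $\phi$ under $\BC_p$, and
$f_{m,a}(k)\coloneqq\B_{m,a}(\{k\})$ for $k\in\Z$.

\begin{Lem}\label{Lem:pair}
Let $\phi\colon\{0,\dots,n\}\to\R$ and $\pi\in[0,1]$. The function
$p\mapsto\BC_p\phi$ on $\{p\in[0,1]^n\colon\pqu=\pi\}$ has a maximiser $p$ with
the following properties.
\begin{enumerate}
\item[(a)] If $p_i\ne p_j$, and $R$ counts the successes in the trials other than
$i$ and $j$, then
\[
 D\ \coloneqq\ \mathbb E\bigl(\phi(R)-2\phi(R+1)+\phi(R+2)\bigr)\ <\ 0 .
\]
\item[(b)] All coordinates of $p$ lying in $\oo{0,1}$ are equal.
\end{enumerate}
\end{Lem}

\begin{proof}
By compactness, we can choose among the maximisers one with $\sum_kp_k^2$
minimal. Let $p_i<p_j$. Replacing $(p_i,p_j)$ by $(p_i+\epsilon,p_j-\epsilon)$
keeps their sum and changes their product by
$\delta\coloneqq\epsilon(p_j-p_i-\epsilon)$. The probabilities of $0,1,2$
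successes in these two trials therefore change by $\delta,-2\delta,\delta$. So
$\BC_p\phi$ changes by $\delta D$, while $\sum_kp_k^2$ changes by $-2\delta$.

A small $\epsilon>0$ is allowed and gives $\delta>0$, so $D\ge0$ would contradict
the choice of $p$. This proves (a). If $0<p_i<p_j<1$, then a small $\epsilon<0$
is allowed too and gives $\delta D>0$, contradicting maximality. This proves~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:general}]
All sets in \eqref{Eq:union} lie in $[0,1]$, and the one with $(l,m)=(0,n)$ is
$\K'_n(x)$. Fix $\pi\in[0,1]$, and apply Lemma~\ref{Lem:pair} to the indicator
$\phi$ of $\{\K\not\ni\pi\}$. The maximiser $p$ consists of $l$ ones, $m\ge0$
copies of some $a\in\oo{0,1}$, and zeros, so that $n\pi=l+ma$. For
$y\in\{0,\dots,m\}$, the relation $a\in\K'_m(y)$ implies $\pi\in\K(l+y)$ by
\eqref{Eq:union}. Hence the largest probability of missing the average $\pi$ is
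$\BC_p\phi\le\B_{m,a}(\K'_m\not\ni a)\le1-\beta$.
\end{proof}

To prepare for Theorem~\ref{Thm:lower}, put $\alpha\coloneqq1-\beta$ and, for
$x\in\{1,\dots,n\}$,
\[
 T_x(p)\coloneqq\BC_p(\{x,\dots,n\}),\qquad
 h(x)\coloneqq\min\{\pqu\colon p\in[0,1]^n,\ T_x(p)\ge\alpha\}.
\]
The minimum exists, as $T_x$ is continuous and $T_x(1,\dots,1)=1$. If
$T_x(p)>\alpha$, then $p\neq0$, and $T_x(tp)\ge\alpha$ for some $t\in\oo{0,1}$.
Thus
\begin{equation}\label{Eq:strict}
 T_x(p)>\alpha\quad\Longrightarrow\quad\pqu>h(x).
\end{equation}
In particular, the vector with $x$ ones and $n-x$ zeros shows that
$h(x)<\frac xn$.

\begin{Lem}\label{Lem:h}
Let $x\in\{1,\dots,n\}$. Then $h(x)=\frac mn\,g_m(x)$ for some
$m\in\{x,\dots,n\}$. If $h(x)\le\frac{x-1}n$, then $h(x)=g_n(x)$.
\end{Lem}

\begin{proof}
Take $p$ from Lemma~\ref{Lem:pair}, with $\pi\coloneqq h(x)$ and with $\phi$ the
indicator of $\{x,\dots,n\}$. Maximality and the definition of $h(x)$ give
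$T_x(p)\ge\alpha$, so $T_x(p)=\alpha$ by \eqref{Eq:strict}. The vector $p$
consists of $l$ ones, $m$ copies of some $a\in\oo{0,1}$, and zeros. Here $m\ge1$,
since $0<\alpha<1$.

Suppose that $p$ has a coordinate $b\in\{0,1\}$, and apply
Lemma~\ref{Lem:pair}(a) to it and to a coordinate equal to $a$. Then $R-l+b$ has
the law $\B_{m-1,a}$, so with $k\coloneqq x-1-l+b$ we get
\begin{align*}
 0\ >\ D\ &=\ \mathbb P(R=x-2)-\mathbb P(R=x-1)
   \ =\ f_{m-1,a}(k-1)-f_{m-1,a}(k)\\
 &=\ \left(\frac k{ma}-\frac{m-k}{m(1-a)}\right)f_{m,a}(k)
   \ =\ \frac{k-ma}{ma(1-a)}\,f_{m,a}(k),
\end{align*}
the binomial identities used being valid for all $k\in\Z$. Hence $k<ma$, that is,
\begin{equation}\label{Eq:key}
 x-1+b\ <\ l+ma\ =\ nh(x).
\end{equation}
Since $nh(x)<x$, this excludes $b=1$. So $l=0$ and $\BC_p=\B_{m,a}$, and
$T_x(p)=\alpha$ forces $m\ge x$ and $a=g_m(x)$. If $nh(x)\le x-1$, then
\eqref{Eq:key} excludes $b=0$ as well, and $m=n$.
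\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
For $x\ge1$ and with $m$ from Lemma~\ref{Lem:h}, let $p^x$ consist of $m$ copies
of $g_m(x)$ and $n-m$ zeros. This vector has the average $h(x)$, and
$T_x(p^x)=\alpha$. We first show that
\begin{equation}\label{Eq:Kh}
 \K(0)=[0,1],\qquad\K(x)=\oc{h(x),1}\quad\text{for }x\ge1 .
\end{equation}
The sets in \eqref{Eq:union} with $l=x$ have the union $[\frac xn,1]$, which
settles $x=0$. A set with $l<x$ equals $\oc{\pqu,\frac{l+m}n}$, where $p$
consists of $l$ ones, $m$ copies of $g_m(x-l)$, and zeros; here $T_x(p)=\alpha$
and so $\pqu\ge h(x)$. By Lemma~\ref{Lem:h}, one of these sets is
$\oc{h(x),\frac mn}$ with $m\ge x$. As $h(x)<\frac xn$, we obtain \eqref{Eq:Kh}.

\smallskip
\emph{Strict isotonicity and level.} For $x\ge2$ we have
$T_{x-1}(p^x)>T_x(p^x)=\alpha$, so $h(x)>h(x-1)$ by \eqref{Eq:strict}. Thus $\K$
is a strictly isotone upray. For any $p$, the event $\{\K\not\ni\pqu\}$ is
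therefore empty or equal to some $\{x,\dots,n\}$ with $x\ge1$ and $\pqu\le h(x)$.
Its probability is at most $\alpha$ by \eqref{Eq:strict}, with equality for
$p=p^1$. So $\K$ is a $\beta$-confidence upray with effective level $\beta$.

\smallskip
\emph{Optimality and admissibility.} Let $\K^*$ be a $\beta$-confidence upray for
$\pqu$ which is isotone or contained in $\K$. In both cases we must show that
$\K\subseteq\K^*$. Taking $p=0$ gives $0\in\K^*(0)$, so $\K^*(0)=[0,1]$. Suppose
that $x\ge1$ and $t\in\K(x)\setminus\K^*(x)$, so that $t>h(x)$. Slightly
increasing the common value of the nonzero coordinates of $p^x$ gives a vector
$q$ with
\[
 T_x(q)>\alpha,\qquad\qqu<t,\qquad\qqu<h(y)\ \text{ for }x<y\le n .
\]
Then $\qqu\notin\K^*(x)$, since $\K^*$ is an upray. Also $\qqu\notin\K^*(y)$ for
$y>x$, since $\K^*(y)$ is contained in $\K^*(x)$ or in $\K(y)$. Hence
$\BC_q(\K^*\ni\qqu)\le1-T_x(q)<\beta$, a contradiction.

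\smallskip
\emph{Formula \eqref{Eq:formula}.} We have $T_1(p)\le n\pqu$, with equality at
$p=(\alpha,0,\dots,0)$, so $h(1)=\frac\alpha n$. Now let $2\le x\le n$ and
$\beta\ge\beta_n$. If $x=2$, then $p\coloneqq(\frac1n,\dots,\frac1n)$ has
$T_2(p)=1-\beta_n\ge\alpha$. If $x\ge3$, then
\[
 p\ \coloneqq\ \bigl(\tfrac23,\tfrac23,\tfrac23,
   \underbrace{1,\dots,1}_{x-3},\underbrace{0,\dots,0}_{n-x}\bigr)
\]
has $T_x(p)=\frac8{27}\ge\alpha$, by \eqref{Eq:beta}. In both cases
$h(x)\le\pqu=\frac{x-1}n$, so $h(x)=g_n(x)$ by Lemma~\ref{Lem:h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:two}]
Let $\K$ be the upray of Theorem~\ref{Thm:lower} at the level $\gamma$, and put
$c\coloneqq g_{n,\gamma}(1)=1-\gamma^{1/n}$. As $n=1$ or $\gamma\ge\beta_n$,
formula \eqref{Eq:formula} gives
$\K(x)\cap\oc{c,1}\subseteq\K_{\CP,n,\gamma}(x)$ for all $x$.

Suppose that $c<\pqu<1-c$. Applying Theorem~\ref{Thm:lower} to the successes and
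to the failures shows that each of the two sets defining $\M$ misses $\pqu$ with
probability at most $1-\gamma$. So $\BC_p(\M\not\ni\pqu)\le2(1-\gamma)=1-\beta$.

Otherwise, since $\M(n-x)=1-\M(x)$, we may assume that $\pqu\le c$. From
$\gamma>\frac12$ we get $\pqu\in\co{0,1-(1-\gamma)^{1/n}}=\M(0)$, and therefore
\[
 \BC_p(\M\not\ni\pqu)\ \le\ T_1(p)\ \le\ nc\ \le\ -\log\gamma
 \ \le\ \frac{1-\gamma}\gamma\ \le\ 2(1-\gamma)\ =\ 1-\beta.\qedhere
\]
\end{proof}

\end{document}
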